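# FITTING EVERY MARGIN OF A NONNEGATIVE MATRIX: THE SPEED OF THE BIPROPORTIONAL PROCESS

Claude

*Autonomous unpublished manuscript*

## 1. BACKGROUND

A table that has been brought up to date from new row and column totals is read one line at a time, and the total of a small industry has to be right as well as that of a large one. The usual updating method rescales the rows and the columns in turn. It is called the biproportional or RAS process, iterative proportional fitting [7], or Sinkhorn's algorithm. We ask how many iterations it needs before *every* total has relative error at most $\varepsilon$.

Bacharach [3, Theorem 3] gave necessary and sufficient conditions for the process to converge. His proof follows the greatest and the least row multiplier and ends with a compactness argument, so it yields no rate. The behaviour when the conditions fail is described in [11, 12].

Later rates are of two kinds. Geometric rates depend on how well the matrix is connected: through its cross-ratios [9], its density [13], or the spectral gap of the solution [14]. Rates that need no such information concern an average of the errors. The average error is $O(t^{-1/2})$ after $t$ iterations whenever a solution exists [2, 6, 15]. It is $O(D/t)$ when the solution is reached by finite scaling factors whose logarithms have range $D$ [8, 10, 17]. Wang [17, 18] has carried the order $1/t$ over to all soluble problems, with constants that depend on the problem.

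Reading such an average for a single line costs a power of $N$, the reciprocal of the least share of a margin in its total. For an $n\times n$ matrix with unit margins, $N=n$. One obtains $O(D\sqrt N/\varepsilon)$ iterations when there are finite scaling factors, and $O(n\log n/\varepsilon^2)$ for a soluble zero-one matrix with unit margins.

We show that the true dependence on size in the first case is $\sqrt{\log N}$. Put $H=1+\log N$.

* When there are finite scaling factors, $O(D\sqrt H/\varepsilon+H\log^2 2H)$ iterations suffice, for any margins and any pattern of zeros (Theorem 2).
* The leading term cannot be improved. Positive $n\times n$ matrices with unit margins can have error of order $D\sqrt{\log n}/t$, for any $t$ between a constant multiple of $(D+\log\log n)\log n$ and $\sqrt n$ (Theorem 3).
* In every problem, soluble or not, the greatest and least multipliers come within a factor $e^\varepsilon$ of their limits in $O(LH^{3/2}/\varepsilon^2)$ iterations, for $\varepsilon\le1$ (Theorem 4). Here $L$ is a logarithmic measure of the smallest positive entry.

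The last result is a quantitative form of Bacharach's theorem. For a soluble zero-one matrix with unit margins it gives $O((\log n)^{5/2}/\varepsilon^2)$ iterations. We do not know whether the exponent $5/2$ is best. All the rates concern the margins, not the distance of individual entries from their limits, and the constants have not been optimized.

For a fixed reversible Markov semigroup, a factor $\sqrt{\log N}$ follows from analyticity in $L^p$ [16] on taking $p$ near $\log N$. Our process is nonlinear, and its averaging matrices change at every step. The argument below uses only order and convexity.

## 2. THE PROCESS $(A,u,v)$ AND ITS ORBITS

This section fixes the notation and collects three elementary properties. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Operations and inequalities on vectors are taken element by element, and a scalar added to a vector is added to each element.

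Let $A$ be a nonnegative $m\times n$ matrix with no zero row or column, and let $u,v$ be positive vectors. Write $\hat r$ for the diagonal matrix with diagonal $r$.

DEFINITION. A *solution* of $(A,u,v)$ is a matrix with row sums $u$ and column sums $v$ that is a limit of matrices $\hat rA\hat s$ with $r,s>0$. It is *interior* if it is itself of the form $\hat rA\hat s$. It then has *spread at most $D$* if $r,s$ can be chosen with $\log(\max s_j/\min s_j)\le D$.

DEFINITION. The *process* $(A,u,v)$ starts from $A^0=A$ and sets
$$A^{2t+1}=\widehat{r^{t+1}}A^{2t},\qquad A^{2t+2}=A^{2t+1}\widehat{s^{t+1}},$$
where $r^{t+1}$ makes the row sums equal to $u$ and $s^{t+1}$ makes the column sums equal to $v$. Its *error* after $t\ge1$ iterations is
$$E_t=\max_i|\log r_i^{t+1}|.$$

Thus $A^{2t}$ has exact column sums, and each row sum is within a factor $e^{E_t}$ of its target. Since $A^{2t-1}$ has row sums $u$, each $1/r_i^{t+1}$ is an average of the $s_j^t$. Hence

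$$1/\min_i r_i^{t+1}\le\max_j s_j^t. \tag{1}$$

We put
$$N=\max\Big\{\frac{\sum u_i}{\min u_i},\ \frac{\sum v_j}{\min v_j}\Big\},\qquad H=1+\log N.$$

It is convenient to work with the logarithms of the accumulated multipliers. For a nonnegative matrix $B$ with no zero row or column, define
$$P_{ij}(x)=\frac{v_jb_{ij}e^{x_i}}{\sum_kb_{kj}e^{x_k}},\qquad p_i(x)=\sum_jP_{ij}(x),\qquad \Psi(x)=\sum_jv_j\log\sum_ib_{ij}e^{x_i},$$
and let $Tx=x+\log(u/p(x))$.

DEFINITION. An *orbit* is a sequence with $x^{t+1}=Tx^t$. Its *velocity* is $w^t=x^{t+1}-x^t$.

The process supplies two orbits. The *row orbit* has $B=A$, $x^0=\log r^1$ and $w^t=\log r^{t+2}$. The *column orbit* has $B$ equal to the transpose of $A$, with $u$ and $v$ exchanged, $x^0=0$ and $w^t=\log s^{t+1}$.

Multiplying $u$ and $v$ by the same number leaves $T$ unchanged. In estimating an orbit we therefore assume $\sum u_i=1$ and write $\|f\|^2=\sum u_if_i^2$. Then $u_i\ge e^{1-H}$, and

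$$\|f\|\le\max_i|f_i|\le e^{H/2}\|f\|. \tag{2}$$

The following facts are standard. The monotonicity in (c) is already in [3].

LEMMA 1. (a) *$T$ preserves order and commutes with the addition of scalars. Hence it does not increase distances in the maximum norm.*

(b) *For all vectors $x,d$,*
$$\sum_i p_i(x)d_i\le\Psi(x+d)-\Psi(x)\le\sum_i p_i(x)(e^{d_i}-1).$$

(c) *Along an orbit, $e^{-w^{t+1}}=\Gamma_te^{-w^t}$, where $\Gamma_t$ is a stochastic matrix that is self-adjoint for $\|\cdot\|$ and has eigenvalues in $[0,1]$. In particular $\max_iw_i^t$ is nonincreasing.*

PROOF. Part (a) is seen from $e^{(Tx)_i}=u_i\big/\sum_j\big(v_jb_{ij}/\sum_kb_{kj}e^{x_k}\big)$.

The middle term in (b) equals $\sum_jv_j\log\sum_i(P_{ij}(x)/v_j)e^{d_i}$. Apply Jensen's inequality for the lower bound and $\log z\le z-1$ for the upper.

For (c), let $G_{ij}=e^{w_i^t}P_{ij}(x^t)$. This matrix has row sums $u$; call its column sums $v'_j$. Then $P_{ij}(x^{t+1})=G_{ij}v_j/v_j'$ and $v_j=\sum_kG_{kj}e^{-w_k^t}$. So the identity holds with $u_i(\Gamma_t)_{ik}=\sum_jG_{ij}G_{kj}/v'_j$. The right side is a nonnegative Gram matrix with row sums $u$, which gives the stated properties. ∎

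## 3. FROM ACCUMULATED MULTIPLIERS TO CURRENT ONES

In this section we prove Theorem 1, which turns a bound on the growth of an orbit into a bound on its current velocity.

DEFINITION. An orbit is *$(\gamma,D)$-bounded from time $t_0$* if
$$x^{t'}-x^t\le\gamma(t'-t)+D\qquad\text{whenever } t'\ge t\ge t_0.$$

In such an orbit no row can exceed the velocity $\gamma$ by much for long. The difficulty is that a high velocity might be handed from row to row.

We measure how far each row will still advance beyond a line of slope $\theta$. Lemma 2 shows that the top part of this advance cannot pass to new rows without losing norm. Lemma 3 observes that it cannot stand still for two different slopes at once, so a fixed fraction of the norm is lost. By (2), about $H$ such losses control every row. Each use of Lemma 3 may change the slope, and Lemma 4 arranges that $K$ changes of size $\sigma$ cost only $2\sigma\sqrt K$. This is where the square root comes from. Lemma 5 finishes the work once $D$ is comparable to a single step.

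The proof of Lemma 2 adapts two ideas from gradient flows: the variational inequality for the squared distance [5], and the decrease of energy under running maxima [4]. The use of truncations at varying levels goes back to De Giorgi.

LEMMA 2. *Fix a number $\theta$ and times $t<t'$, and put $\xi^k=x^k-\theta k$. Let $Y$ be a vector and $S$ a set of rows such that*
$$(TY)_i\ge Y_i+\theta\quad(i\in S),\qquad \xi_i^k\ge Y_i\quad(i\notin S,\ t\le k\le t').$$
*Put $f^k=(Y-\xi^k)_+$. Then, for $t<k\le t'$,*

$$\|(f^{t'}-f^k)_+\|^2\le(t'-k+1)\big(\|f^{k-1}\|^2-\|f^k\|^2\big). \tag{3}$$

*In particular $\|f^k\|$ is nonincreasing for $t\le k\le t'$.*

PROOF. Write $T_\theta=T-\theta$, so that $\xi^{k+1}=T_\theta\xi^k$. Let $F(X)=e^\theta\Psi(X)-\sum u_iX_i$. With $\omega=T_\theta X-X$, Lemma 1(b) reads

$$\sum u_i(e^{-\omega_i}-1)d_i\le F(X+d)-F(X)\le\sum u_i\big[e^{-\omega_i}(e^{d_i}-1)-d_i\big]. \tag{4}$$

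Let $\mathcal X$ be the set of vectors $X\le Y$ that agree with $Y$ outside $S$. The left inequality, applied at $Y$, shows that $F\ge F(Y)$ on $\mathcal X$.

*First step.* Take $X=\min(Y,\xi^{k-1})$ and write $f=f^{k-1}=Y-X$. Define $X^k\in\mathcal X$ by $X^k_i=\min(Y_i,(T_\theta X)_i)$ for $i\in S$. Then $X^k\le\xi^k$, by monotonicity on $S$ and by hypothesis elsewhere. So $g=Y-X^k$ satisfies $g\ge f^k$.

The vector $d=X^k-X=f-g$ equals $\min(\omega,f)$ on $S$, and $d=f=0$ elsewhere. Using the right side of (4) for $F(X^k)-F(X)$ and the left side for $F(Y)-F(X)$, we get
$$F(X^k)-F(Y)\le\sum_{i\in S}u_i\big[e^{-\omega_i}(e^{d_i}-1)-d_i+(1-e^{-\omega_i})f_i\big].$$
We claim that each bracket is at most $f_id_i-d_i^2/2=(f_i^2-g_i^2)/2$. Drop the index $i$.

If $d=f\le\omega$, the bracket is $e^{-\omega}(e^f-1-f)\le f^2/2$, as claimed.

If $d=\omega\le f$, the bracket is $f\omega-(1+f)(e^{-\omega}-1+\omega)$. For $\omega\le0$ we have $e^{-\omega}-1+\omega\ge\omega^2/2$. For $0<\omega\le f$ we have
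$$e^{-\omega}-1+\omega\ge\int_0^\omega\frac{z\,dz}{1+z}\ge\frac{\omega^2}{2(1+f)}.$$
The claim follows in both cases, and so

$$2\big(F(X^k)-F(Y)\big)\le\|f^{k-1}\|^2-\|g\|^2. \tag{5}$$

*Later steps.* For $k\le l<t'$ put $X^{l+1}=\min(X^l,\xi^{l+1})$ and $\delta^l=X^l-X^{l+1}\ge0$. All the $X^l$ lie in $\mathcal X$ and satisfy $X^l\le\xi^l$.

If $\delta_i^l>0$, then $X_i^{l+1}=\xi_i^{l+1}\ge(T_\theta X^l)_i$. Thus the vector $\omega$ belonging to $X^l$ has $\omega_i\le-\delta_i^l$, and (4) gives
$$F(X^l)-F(X^{l+1})\ge\sum u_i\big(e^{\delta_i^l}-1-\delta_i^l\big)\ge\tfrac12\|\delta^l\|^2.$$
Since $F(X^{t'})\ge F(Y)$, it follows from (5) that $\sum_l\|\delta^l\|^2\le\|f^{k-1}\|^2-\|g\|^2$. Also $\|g-f^k\|^2\le\|g\|^2-\|f^k\|^2$, because $g\ge f^k\ge0$.

Finally $f^{t'}\le Y-X^{t'}$, so
$$f^{t'}-f^k\le(g-f^k)+\sum_l\delta^l .$$
The right side has $t'-k+1$ nonnegative terms, and the Cauchy–Schwarz inequality gives (3). ∎

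For the next two lemmas we assume, with $W>0$, that

$$\text{the orbit is }(\gamma,D)\text{-bounded from time }t_0,\qquad w^t\le\gamma+W\quad(t\ge t_0). \tag{6}$$

For $\theta>\gamma$ and $t\ge t_0$ define
$$z^t(\theta)=\max_{k\ge t}\big(x^k-x^t-\theta(k-t)\big),\qquad Q(\theta,\ell,t)=\|(z^t(\theta)-\ell)_+\|.$$
The maximum is attained in each row. It lies in $[0,D]$ and is a convex function of $\theta$. Put $\eta=10^{-4}$.

LEMMA 3. *Assume (6). Let $\sigma>0$, let $\tau\ge1$ be an integer, and let $\theta,\ell,\beta$ satisfy $\theta-\sigma>\gamma$ and $\ell-|\beta|\ge2\tau W$. Then, for $t\ge t_0$,*
$$Q(\theta,\ell,t+2\tau)\le(1-\eta)\max\big\{Q(\theta+\sigma,\ell+\beta,t),\ Q(\theta-\sigma,\ell-\beta,t),\ 2Q(\theta,\ell+\sigma\tau,t)\big\}.$$

PROOF. Let $t'=t+2\tau$. We first check that Lemma 2 applies to any pair $\theta'>\gamma$, $\ell'\ge2\tau W$. Take
$$\xi^k=x^k-\theta'k,\qquad y=\max_{k\ge t'}\xi^k,\qquad Y=y-\ell',\qquad S=\{i:y_i>\xi_i^{t'}\}.$$
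If $i\in S$, then $y_i=\xi_i^{k+1}$ for some $k\ge t'$, and $(Ty)_i\ge(T\xi^k)_i=y_i+\theta'$. If $i\notin S$ and $t\le k\le t'$, then
$$Y_i=\xi_i^{t'}-\ell'\le\xi_i^k+2\tau W-\ell'\le\xi_i^k.$$
So the hypotheses hold. The vectors of Lemma 2 are

$$f^k=\big(z^{t'}(\theta')-\ell'+x^{t'}-x^k-\theta'(t'-k)\big)_+ . \tag{7}$$

Since $y-\xi^t\le z^t(\theta')$, they satisfy

$$Q(\theta',\ell',t')=\|f^{t'}\|\le\|f^k\|\le\|f^t\|\le Q(\theta',\ell',t). \tag{8}$$

Let $f_\pm^k$ be the vectors (7) for the pairs $(\theta\pm\sigma,\ell\pm\beta)$. Write $f_\pm=f_\pm^{t'}$ and $f_0=(z^{t'}(\theta)-\ell)_+$. By convexity, $f_0\le(f_++f_-)/2$.

Let $M$ be the maximum in the statement, and suppose that $\|f_0\|>(1-\eta)M$. By (8), $\|f^k_\pm\|\le M$, and in particular $M>0$. The parallelogram law gives

$$\tfrac12\|f_+-f_-\|\le\sqrt{2\eta}\,M,\qquad\sum_\pm\big(M^2-\|f_\pm\|^2\big)\le4\eta M^2. \tag{9}$$

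Hence some $k$ with $t<k\le t+\tau$ has $\sum_\pm(\|f_\pm^{k-1}\|^2-\|f_\pm^k\|^2)\le4\eta M^2/\tau$. For this $k$, (3) gives

$$\|(f_\pm-f_\pm^k)_+\|\le\sqrt{8\eta}\,M. \tag{10}$$

For nonnegative numbers $a,b$ we have $(b-a)_+^2\le b^2-a^2+2a(a-b)_+$. Therefore (9) and (10) also give

$$\|(f_-^k-f_-)_+\|^2\le\big(4\eta+2\sqrt{8\eta}\big)M^2. \tag{11}$$

Now fix a row, and let $d$ be its element of $x^{t'}-x^k-\theta(t'-k)$. By (7), the argument of the positive part in $f_\pm^k$ exceeds that in $f_\pm$ by $d\mp\sigma(t'-k)$. Recall that $t'-k\ge\tau$.

If $d\le0$, then $f_+-f_+^k\ge\min(f_+,\sigma\tau)$. If $d>0$, then $f_-^k-f_-\ge\min(f_-,\sigma\tau)$. Since $f_0\le\min(f_+,f_-)+\frac12|f_+-f_-|$, in either case
$$f_0\le(f_0-\sigma\tau)_++\tfrac12|f_+-f_-|+(f_+-f_+^k)_++(f_-^k-f_-)_+ .$$
The first term on the right has norm $Q(\theta,\ell+\sigma\tau,t')$, which is at most $M/2$ by (8). Taking norms and using (9)–(11), we obtain
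$$1-\eta<\tfrac12+\sqrt{2\eta}+\sqrt{8\eta}+\big(4\eta+2\sqrt{8\eta}\big)^{1/2}<0.8,$$
a contradiction. ∎

LEMMA 4. *Assume (6) with $D\ge16W$. Let $\varepsilon>0$ and put $K=\lceil(64/\eta)^2(H+W^2/\varepsilon^2)\rceil$. Then the orbit is $(\gamma+\varepsilon,3D/4)$-bounded from a time no later than*
$$t_0+2K+8\sqrt K\,D/(\eta\varepsilon).$$

PROOF. Put
$$\sigma=\frac{\varepsilon}{2\sqrt K},\qquad\tau=\Big\lceil\frac{4D}{\eta\varepsilon\sqrt K}\Big\rceil,\qquad\varphi(\theta)=\frac{D(\theta-\gamma-\varepsilon)^2}{\varepsilon^2}.$$
Then $\sigma\le\varepsilon/8$ and $\sigma\tau\ge2D/(\eta K)$. Also
$$2\tau W\le2W+\frac{8DW}{\eta\varepsilon\sqrt K}\le\frac D4 .$$

Let $t\ge t_0+2K\tau$, and start at the triple $(\gamma+\varepsilon,D/2,t)$. From a triple with slope $\theta$ and level $\ell$, apply Lemma 3 with $\beta=\sigma\varphi'(\theta)$ and move to a triple that attains the maximum. Stop as soon as $\ell\ge D$, and in any case after $K$ moves.

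We must check that these applications are legitimate. A move of either of the first two kinds lowers $\ell-\varphi(\theta)$ by exactly $D\sigma^2/\varepsilon^2=D/(4K)$. A move of the third kind raises it by $\sigma\tau$. So after any sequence of at most $K$ moves, $j$ of them of the third kind,

$$\ell\ge\varphi(\theta)+D/4+j\sigma\tau. \tag{12}$$

Applied to the two possible next levels $\ell\pm\beta$, this gives $\ell-|\beta|\ge D/4\ge2\tau W$. While $\ell<D$, it also gives $\varphi(\theta)<3D/4$, whence
$$\theta-\sigma>\gamma+\big(1-\tfrac{\sqrt3}2-\tfrac18\big)\varepsilon>\gamma .$$
Thus Lemma 3 applies at each move.

If a level $\ell\ge D$ is reached, $Q$ vanishes there, and hence it vanishes at the start. Otherwise $K$ moves are made, and (12) gives $j\le D/(\sigma\tau)\le\eta K/2$. The final value of $Q$ is at most $D$. In both cases
$$Q(\gamma+\varepsilon,D/2,t)\le(1-\eta)^K2^{\eta K/2}D\le e^{-\eta K/2}D.$$
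By (2),
$$z^t(\gamma+\varepsilon)\le D/2+e^{(H-\eta K)/2}D\le3D/4 .$$
This holds for every $t\ge t_0+2K\tau$, which proves the lemma. ∎

LEMMA 5. *Let $W>0$. Suppose that from time $t_0$ the orbit is $(\gamma+W/2,16W)$-bounded and $w^t\le\gamma+W$. Then $w^t\le\gamma+7W/8$ for $t\ge t_0+CH$.*

PROOF. Put $\theta=\gamma+3W/4$ and $f^t=(e^{-\theta}-e^{-w^t})_+$. By Lemma 1(c), the vector $g=\Gamma_tf^t$ satisfies $0\le f^{t+1}\le g$. So $\|g-f^{t+1}\|^2\le\|g\|^2-\|f^{t+1}\|^2$. Since the eigenvalues of $\Gamma_t$ lie in $[0,1]$, also $\|f^t-g\|^2\le\|f^t\|^2-\|g\|^2$. Hence
$$\|f^{t+1}-f^t\|^2\le2\big(\|f^t\|^2-\|f^{t+1}\|^2\big).$$

From time $t_0$ on, no row can have $w_i>\theta$ at 64 consecutive times, since that would violate the boundedness. Thus for $t\ge t_0$ each element of $f$ vanishes at some time in $[t,t+63]$, and
$$\|f^t\|^2\le63\sum_{k=t}^{t+62}\|f^{k+1}-f^k\|^2\le126\big(\|f^t\|^2-\|f^{t+63}\|^2\big).$$

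So $\|f^t\|$ decreases geometrically from an initial value of at most $e^{-\theta}-e^{-\gamma-W}$. By (2), after $CH$ steps every element of $f^t$ is at most half that number. Then
$$e^{-w^t}\ge\tfrac12\big(e^{-\theta}+e^{-\gamma-W}\big)\ge e^{-\gamma-7W/8}.\qquad∎$$

We can now prove the main estimate.

THEOREM 1. *Suppose that an orbit satisfies $x^t-x^0\le\gamma t+D$ for all $t\ge0$. Then, for every $\varepsilon>0$,*
$$\max_iw_i^t\le\gamma+\varepsilon\qquad\text{for all } t\ge C\Big(\frac{D\sqrt H}{\varepsilon}+H\log^2 2H\Big).$$

PROOF. Applying powers of $T$ to the hypothesis shows that the orbit is $(\gamma,D)$-bounded from time 0. In particular $w^t\le\gamma+D$, so we may assume $\varepsilon<D$.

Suppose that $w^t\le\gamma+W$ from some time on, where $0<W\le D$, and put $R=D/W$. Apply Lemma 4 for $k=1,2,\dots$ with
$$D_k=(3/4)^{k-1}D,\qquad\varepsilon_k=\frac W{4k^2},\qquad\gamma_k=\gamma+\sum_{l<k}\varepsilon_l,$$
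for as long as $D_k\ge16W$. There are at most $C\log2R$ applications. The $k$-th takes at most
$$C\big(H+k^4+(\sqrt H+k^2)\,k^2(3/4)^kR\big)$$
steps. Since $\sum\varepsilon_k<W/2$, the orbit is afterwards $(\gamma+W/2,16W)$-bounded, and Lemma 5 applies. Altogether, $W$ is replaced by $7W/8$ within $C(R\sqrt H+H\log2R)$ steps.

Repeat this for each of the values $W=(7/8)^jD$ that exceed $\varepsilon$, starting each time from the original pair $(\gamma,D)$. With $R_0=D/\varepsilon$, the total number of steps is at most
$$C\big(R_0\sqrt H+H\log^2 2R_0\big).$$
If $R_0\le H$, this is within the stated bound. If $R_0>H$, then $H\log^22R_0\le CH\sqrt{R_0}\le CR_0\sqrt H$, and the bound again follows. ∎

## 4. SPEED OF CONVERGENCE OF THE PROCESS

We first treat problems with an interior solution, and show that the resulting bound is of the right order.

THEOREM 2. *If $(A,u,v)$ has an interior solution of spread at most $D$, then*
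$$E_t\le\frac{CD\sqrt H}{t}\qquad\text{for all } t\ge CH\log^22H.$$

PROOF. Let the solution be $\hat rA\hat s$. The vector $x^*=\log s$ is a fixed point of the map $T$ of the column orbit, and $x^*=\log r$ is a fixed point for the row orbit.

In both cases the elements of $x^0-x^*$ lie in an interval of length $D$. For the column orbit this is the definition of spread. For the row orbit it holds because $r_i^1/r_i=\sum_ja_{ij}s_j/\sum_ja_{ij}$ is an average of the $s_j$.

By Lemma 1(a),
$$x^t\le x^*+\max_i(x_i^0-x_i^*)\le x^0+D .$$
Apply Theorem 1 with $\gamma=0$ to both orbits, and use (1). ∎

For the converse we build a chain of rows, each half the size of the one before. A step of height $D$ travels down the chain and crosses about $K$ rows while keeping a width of about $\sqrt K$.

THEOREM 3. *Let $n\ge C$ and $D>0$, and let $t$ be an integer with*
$$C(D+\log\log n)\log n\le t\le\sqrt n.$$
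*There is a positive $n\times n$ matrix whose problem with unit margins has an interior solution of spread at most $D$, and for which*
$$E_t\ge\frac{cD\sqrt{\log n}}{t}.$$

PROOF. Put $K=4\lfloor(\log_2n)/16\rfloor$, $\Delta=\lceil4t/K\rceil$ and $R=\lceil D+\log K\rceil$. For $C$ large, $\Delta\ge5R$ and $K\Delta\le5t$.

*The matrix.* Let $B$ have rows $0,\dots,K$, with prescribed sums $u_k=K\Delta2^{K-k}$. For each $k=1,\dots,K$ and each integer $j$ with $|j|\le RK$, include a column of sum $2^{K-k+1}$, divided between rows $k-1$ and $k$ in the ratio $e^{j/K}:1$.

By symmetry in $j$, the columns with a given $k$ contribute $(2RK+1)2^{K-k}$ to each of their two rows. Since $\Delta\ge5R$, every row is still short of its prescribed sum. Complete it by a column of its own.

All the margins are integers, and their total is less than $K\Delta2^{K+1}\le10n^{3/4}<n$. Bring the total to $n$ by one isolated row and column. We keep $x=0$ in that row, and it plays no further part.

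Let $\psi(\delta)=1/(1+e^{-\delta})$ and
$$g(\delta)=\frac2{K\Delta}\sum_{|j|\le RK}\big(\psi(\delta+j/K)-\tfrac12\big).$$
With $\delta_k=x_{k-1}-x_k$ for $1\le k\le K$ and $\delta_0=\delta_{K+1}=0$, we have

$$p_k(x)/u_k=1-g(\delta_k)+\tfrac12g(\delta_{k+1}). \tag{13}$$

The function $\psi'$ is bounded and unimodal. So $K^{-1}\sum_j\psi'(\delta+j/K)$ differs by $O(1/K)$ from $\psi(\delta+R)-\psi(\delta-R)$, which is $1-O(1/K)$ for $0\le\delta\le D$. As $g(0)=0$, we get

$$g(\delta)=\frac{2\delta}\Delta\big(1+O(1/K)\big)\qquad(0\le\delta\le D). \tag{14}$$

*An approximate orbit.* Fix a smooth nondecreasing function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $h=\lceil C_1\sqrt K\rceil$, where the constant $C_1$ is chosen below. For large $n$ we have $h\le K/4$ and $K\ge8$. Put
$$y_k^l=D\,\chi\Big(\frac{l/\Delta+h+1-k}{h}\Big)\qquad(0\le l\le K\Delta/2).$$
Throughout this range $y_0^l=y_1^l=D$ and $y_{K-1}^l=y_K^l=0$. Hence $Ty^l$ and $y^{l+1}$ agree in rows $0$ and $K$.

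For any other row, let $a=D\chi'/(h\Delta)$, with $\chi'$ evaluated at the displayed argument. Taylor's theorem shows that both $\delta_k$ and $\delta_{k+1}$ equal $\Delta a+O(D/h^2)$, and that
$$y_k^{l+1}-y_k^l=a+O\big(D/(h\Delta)^2\big).$$
By (13) and (14),
$$p_k(y^l)/u_k=1-a+O\Big(\frac D{h^2\Delta}+\frac D{hK\Delta}\Big).$$
Taking the logarithm adds an error $O(D^2/(h\Delta)^2)$, and $D\le\Delta$. Therefore
$$\max_k\big|(Ty^l)_k-y_k^{l+1}\big|\le\frac{C_2D}\Delta\Big(\frac1{h^2}+\frac1{hK}\Big),$$
where $C_2$ does not depend on $C_1$.

Let $x^l$ be the orbit with $x^0=y^0$. By Lemma 1(a) these errors at most add up. Over the whole range, then,
$$\max_k|x_k^l-y_k^l|\le C_2D\Big(\frac K{h^2}+\frac1h\Big)\le\frac D4,$$
once $C_1$ is large enough.

In row $k=K/4+h+1$, the number $y_k^l$ rises from 0 to $D$ during the $h\Delta$ steps that begin at $l=K\Delta/4\ge t$. So $x_k^l$ rises by at least $D/2$ during those steps. Since the greatest velocity is nonincreasing,
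$$\max_kw_k^t\ge\frac D{2h\Delta}\ge\frac{DK}{10ht}\ge\frac{cD\sqrt{\log n}}t .$$

*Return to the process.* Take $A=P(y^0)$. Then $A^{2l}=P(x^l)$, so $E_t\ge\max_kw_k^t$. The solution is $B$. Its column factors relative to $A$ are $s_j=\sum_kb_{kj}e^{y_k^0}/v_j$, which lie in $[1,e^D]$.

To obtain a positive matrix, replace $b_{kj}$ by $(1-\zeta)b_{kj}+\zeta u_kv_j/n$. The margins and the bound on the spread are unchanged, and $E_t$ is continuous in $\zeta$. So a small $\zeta>0$ retains half the lower bound.

Finally, divide each row into $u_k$ equal rows and each column into $v_j$ equal columns. This changes no multiplier, and it produces an $n\times n$ problem with unit margins. ∎

We now drop every assumption about solutions. For a nonempty set $I$ of rows, let $J(I)$ be the set of columns with a positive entry in some row of $I$. Define $I(J)$ in the same way. With $U_I=\sum_{i\in I}u_i$ and $V_J=\sum_{j\in J}v_j$, put
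$$\lambda=\max_I\frac{U_I}{V_{J(I)}},\qquad\mu=\max_J\frac{V_J}{U_{I(J)}} .$$
Taking all the rows and all the columns shows that $\lambda\mu\ge1$. Bacharach's conditions say that $\lambda\le1$ and $\mu\le1$, that is, $\lambda=\mu=1$.

Let $\alpha$ be the least ratio of a positive entry of $A^1$ to the sum of its row or of its column, and put $L=1+\log(1/\alpha)$.

THEOREM 4. *For every problem $(A,u,v)$, every $0<\varepsilon\le1$ and every $t\ge CLH^{3/2}/\varepsilon^2$,*
$$\lambda\le\max_ir_i^{t+1}\le\lambda e^\varepsilon,\qquad\mu\le1/\min_ir_i^{t+1}\le\mu e^\varepsilon.$$
*In particular $E_t\le\varepsilon$ if Bacharach's conditions hold.*

PROOF. The matrix $A^{2t}$ has column sums $v$ and row sums $u_i/r_i^{t+1}$. Its rows in $I$ total at most $V_{J(I)}$, and its rows in $I(J)$ total at least $V_J$. This gives both lower bounds.

For the upper bounds we use an approximate fixed point of small range, a device employed for average errors in [1, 17]. Consider the row orbit. Absorbing $e^{x^0}$ into $B$ and rescaling the columns of $B$, we may assume that $x^0=0$, that each column of $B$ sums to 1, and that its positive entries are at least $\alpha$.

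Write $i\sim j$ when $b_{ij}>0$. Applying the definition of $\lambda$ to the level sets of a vector $f\ge0$ gives

$$\sum_iu_if_i\le\lambda\sum_jv_j\max_{i\sim j}f_i. \tag{15}$$

Now $\Psi(y)\ge\sum_jv_j(\max_{i\sim j}y_i-L)$. By (15), the function $\lambda e^\varepsilon\Psi(y)-\sum u_iy_i$ therefore tends to infinity with $y$ on the set $y\ge0$. Let $y$ minimize it on that set. The gradient of $\Psi$ is $p$, so

$$\lambda e^\varepsilon p_i(y)\ge u_i,\qquad\text{with equality if }y_i>0. \tag{16}$$

Put $\kappa=\varepsilon/(2L)$ and $Z=\sum u_ie^{\kappa y_i}$. Jensen's inequality gives, for each column,
$$\sum_i\frac{P_{ij}(y)}{v_j}e^{\kappa y_i}\ge\Big(\sum_ib_{ij}e^{y_i}\Big)^\kappa\ge\max\Big(1,\ \max_{i\sim j}e^{\kappa y_i-\varepsilon/2}\Big).$$
Combining this with (16) and (15), we find
$$e^{-\varepsilon}(Z-1)=\lambda\sum_ip_i(y)(e^{\kappa y_i}-1)\ge\sum_iu_i\big(e^{\kappa y_i-\varepsilon/2}-1\big)_+\ge e^{-\varepsilon/2}Z-1.$$
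Hence $Z\le1+e^{\varepsilon/2}<e$. Since $u_i\ge e^{1-H}$, it follows that $y\le H/\kappa=2LH/\varepsilon$.

By (16), $Ty\le y+\log\lambda+\varepsilon$. As $x^0\le y$, induction gives
$$x^t\le(\log\lambda+\varepsilon)t+2LH/\varepsilon .$$
Theorem 1 now yields $w^t\le\log\lambda+2\varepsilon$ for $t\ge CLH^{3/2}/\varepsilon^2$, because $\log^22H\le C\sqrt H$.

The same argument applies to the column orbit, with $\mu$ in place of $\lambda$. Halve $\varepsilon$ and use (1). ∎

## 5. SOME COROLLARIES

The first corollary shows that Theorem 4 contains Bacharach's convergence theorem.

COROLLARY 1. *The process converges to a solution if and only if $\lambda=\mu=1$.*

PROOF. If it converges to a solution, the multipliers tend to 1, and Theorem 4 gives $\lambda=\mu=1$.

Conversely, if $\lambda=\mu=1$, then $E_t\to0$. So every limit point of the bounded sequence $A^t$ is a solution. A problem has at most one solution [3, Corollary 1], and the sequence therefore converges. ∎

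The next identifies the worst case for interior solutions.

COROLLARY 2. *Let $n\ge C$, $D>0$ and $C\big(D+(\log\log n)^2\big)\log n\le t\le\sqrt n$. Among $n\times n$ problems with unit margins and an interior solution of spread at most $D$, the supremum of $E_t$ lies between two positive absolute multiples of $D\sqrt{\log n}/t$.*

PROOF. Here $H=1+\log n$, and Theorems 2 and 3 both apply. ∎

For a positive matrix the spread can be bounded from the data.

COROLLARY 3. *Let $A$ be positive, let $\sum u_i=\sum v_j$, and let*
$$D=\log\max_{i,j,k,l}\frac{a_{ij}a_{kl}}{a_{il}a_{kj}} .$$
*Then $E_t\le CD\sqrt H/t$ for all $t\ge CH\log^22H$.*

PROOF. Such a problem has an interior solution $\hat rA\hat s$ [3, Corollaries 2, 4 and 5]. Relative to $A^2$, its column factors are
$$\frac{s_j}{s_j^1}=\frac{\sum_ir_i^1a_{ij}}{\sum_kr_ka_{kj}} .$$
The ratio of any two of these is at most $e^D$, as one sees by multiplying out and comparing term by term. Apply Theorem 2 to the process that starts from $A^2$. ∎

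The last corollary allows solutions that are not interior.

COROLLARY 4. *Let $n\ge2$, and let $A$ be an $n\times n$ zero-one matrix with $A\ge\Pi$ for some permutation matrix $\Pi$. With unit margins and $0<\varepsilon\le1$, every row and column sum of $A^{2t}$ lies in $[e^{-\varepsilon},e^\varepsilon]$ once $t\ge C(\log n)^{5/2}/\varepsilon^2$.*

PROOF. The permutation shows that $\lambda=\mu=1$. The positive entries of $A^1$ are at least $1/n$, and its row and column sums are at most $n$. Hence $L\le1+2\log n$, while $H=1+\log n$. Apply Theorem 4. ∎
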